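# Faster Discovery of Optimal Word-Association Patterns with Large Proximity

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the worst-case cost of finding a $d$-word $k$-proximity pattern that best separates positive from negative texts, where $d$ is fixed and $k$ is part of the input. For texts of total length $n$ whose suffix tree has height $h$, the algorithm of Shimozono, Arimura and Arikawa takes $O(k^{d-1}h^dn)$ time. We replace the factor $h^d$ by $\min\{h,k,\sqrt{n/k}\}^{d-2}\log^{2d}n$, using $O(n\log n)$ space. Up to logarithmic factors, every instance is thus solved in time $\min\{k^{2d-3}n,(kn)^{d/2}\}$. Under the combinatorial clique hypothesis, no combinatorial algorithm is polynomially faster, for any polynomial relation among $n$, $k$ and $h$. Under the Strong Exponential Time Hypothesis, the bound is optimal among all algorithms for $d=2$, and the exponent $2d-3$ can be lowered by at most $O(\sqrt d)$.

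**Keywords:** Text Databases, Data Mining, Proximity Word-association Patterns, Weighted Depth, Fine-grained Complexity.

## §1 Introduction

This paper gives a faster worst-case algorithm for finding an optimal *proximity word-association pattern* in labeled texts, together with evidence that its running time is close to the best possible.

Such a pattern, for example (CAAT, TATA, ATG; 80), asks for $d$ words that occur in the given order, each starting at most $k$ positions after the previous one. The words may have any length and may overlap. In the *maximum agreement problem* we look for a pattern that classifies as many of the given documents correctly as possible. This is empirical risk minimization for the class, and hence the computational step in learning it agnostically.[16]

Let $n$ be the total length of the $m$ documents, and $h$ the height of their suffix tree. Shimozono, Arimura and Arikawa solve the problem in $O(k^{d-1}h^dn)$ time and $O(k^{d-1}n)$ space.[19, Theorem 3.1] The height is logarithmic for random texts, but it can be linear in $n$ for repetitive ones. They also report an $O(n^{d+1})$ bound, based on the method of Wang *et al.*[20] For closely related problems on two words within a bounded distance, Arimura *et al.*[4] obtain $O(\max\{k,m\}n^2)$ time and Inenaga *et al.*[15] obtain $O(n^2)$ time. Bannai *et al.*[6] optimize Boolean combinations of $d$ words, without distance constraints, in $O(n^d)$ time.

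For every fixed $d\ge2$, we solve the problem deterministically in time

$$O\big(k^{d-1}\mu^{d-2}\,n\log^{2d}n\big),\qquad \mu=\min\{h,\ k,\ \sqrt{n/k}\},$$

and space $O(n\log n)$. Apart from logarithms, this saves a factor of at least $h^2$, and it remains useful when $k$ is a power of $n$. Two words take $O(kn\log^3n)$ time, and three words with $k=n^{1/3}$ take nearly quadratic time.

There are two limitations. When $h$ is logarithmic, as for random texts, the earlier time bound is better by logarithmic factors. Also, we return one optimal pattern, whereas the earlier algorithm lists all optimal patterns formed from suffix tree nodes. That list can be longer than our running time: for the single positive document $\mathtt a^n$ it has $\Omega(n^d)$ members.

We then prove conditional lower bounds over a fixed alphabet. A reduction from clique detection matches each of the three terms of $\mu$. It applies to *combinatorial* algorithms, in the usual informal sense of algorithms which, like ours, avoid fast matrix multiplication and similar methods. A reduction from satisfiability applies to all algorithms. It shows that a running time of $k^cn$ needs $c\ge 2d-O(\sqrt d)$, so for large $d$ the exponent $d-1$ known for random texts does not extend to arbitrary texts.

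Several of our tools are borrowed. The geometric view of patterns comes from Reference 19. Heavy paths have been combined across trees for other string problems.[11] Our space partitions adapt those of Overmars and Yap[18] and Chan[8] for Klee's measure problem and weighted depth. Their algorithms do not directly give our bound, for two reasons: the texts define about $k^{d-1}n$ boxes, and a document counts only once however many of its boxes contain a point. Lemmas 3.1 and 3.4 deal with these two difficulties.

Section 2 fixes the notation. Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bounds. Section 5 gives the consequence for learning.

## §2 Notions and Definitions

A *sample* $S$ consists of nonempty strings $s_1,\dots,s_m$, called *documents*, of total length $n\ge2$. Each document has a label $\xi(s)\in\{0,1\}$. A word $w$ *occurs at* position $i$ of $s$, where $1\le i\le|s|$, if it is a prefix of the suffix starting at $i$. A *$(d,k)$-pattern* is a sequence $\pi=(w_1,\dots,w_d)$ of possibly empty words with proximity $k$. An *occurrence* of $\pi$ in $s$ is a sequence $(i_1,\dots,i_d)$ such that $w_j$ occurs at $i_j$ and $0<i_{j+1}-i_j\le k$. If one exists, $\pi$ *matches* $s$.

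**Definition 2.1**
MAXIMUM AGREEMENT BY $d$ WORDS
Given $(S,\xi)$ and $k\ge1$, find a $(d,k)$-pattern that maximizes the number of matched documents with label 1 plus the number of unmatched documents with label 0.

Give each document the *weight* $2\xi(s)-1$, and let $\Delta(\pi)$ be the total weight of the documents that $\pi$ matches. The problem is equivalent to maximizing $\Delta$. The value 0 is always attained, by a pattern that matches nothing. We may assume that $k$ is at most the length of the longest document, which also covers $k=\infty$.

We use a RAM with $O(\log n)$-bit words, in which a letter fits in one word. Hidden constants depend on $d$, and $\tilde O$ also hides polylogarithmic factors. We write $[i,j]$ for an interval of integers.

Append a different delimiter to each document, and build the suffix tree of the $n$ nonempty suffixes in $O(n\log n)$ time.[17] Its *height* $h$ is the largest number of edges on a path from the root. The *locus* of a subword is the highest node whose string has that subword as a prefix. Lowest common ancestor queries give the length $\mathrm{lcp}(u,v)$ of the longest common prefix of two subwords in constant time.[12]

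Join every internal node to a child with the most leaves below it. This partitions the nodes into *heavy paths*, and a path from the root meets at most $L=\lfloor\log_2n\rfloor+1$ of them.[12] The subwords of $S$ whose loci lie on one heavy path form a *chain*. They are prefixes of one string and have consecutive lengths.

Number the distinct subwords $1,\dots,\nu$, chain after chain, and by increasing length within a chain. We identify a subword with its number and store only the ends of the chains. For a position $p$ of a document, let $A(p)\subseteq[1,\nu]$ be the set of words occurring at $p$.

**Lemma 2.1**
Each set $A(p)$ is a union of at most $L$ initial segments of chains, and all these segments can be computed in $O(n\log n)$ time. Each chain consists of at most $h+1$ intervals, on each of which all words have the same occurrences.

**Proof**
The set $A(p)$ is closed under prefixes, and its loci lie on the path from the root to the leaf of $p$. We obtain its segments by following this path one heavy path at a time. For the second statement, a heavy path has at most $h+1$ nodes, and the occurrences of a word are the leaves below its locus. ■

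It remains to maximize $\Delta$ on $[1,\nu]^d$ and compare the result with 0.

A *box* is a product of intervals, called its *sides*. It is a *chain box* if each side lies in one chain. An *orthant* of a box $C$ is a set $\{x\in C: x\le a\}$, with $\le$ taken coordinatewise. A *staircase* is a union of orthants. A *description* of a function on $C$ is a list of weighted boxes and weighted staircases whose weighted indicator functions sum to that function. Its *size* is the total number of boxes and orthants. All descriptions below have size $O(n)$ and integer weights of $O(\log n)$ bits.

## §3 Computing the Maximum Agreement for an Arbitrary Proximity

The algorithm, shown in Fig. 1, rests on two facts. First, the search space splits into chain boxes on each of which $\Delta$ has a description of size only $O(n/k)$. Second, a description of size $N$ on a chain box can be maximized in time $\tilde O(N\min\{h,k,\sqrt N\}^{d-2})$.

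> **Algorithm** *Best_Pattern*
>
> 1. Build the suffix tree, the chains and the sets $A(p)$.
> 2. Generate the chain boxes and descriptions of Lemma 3.1, one at a time.
> 3. Maximize $\Delta$ on each box. Use Lemma 3.3 if $d=2$ or $\min\{h,k\}\le\sqrt{n/k}$, and Lemma 3.4 otherwise.
> 4. Return the best pattern found if its value is positive, and otherwise a pattern that matches nothing.

Fig. 1 The Main Algorithm

**Lemma 3.1**
Let $W=\lceil n/k\rceil$ and $q=2dkL$. In $O(q^dW\log n)$ time and $O(n\log n)$ space, we can generate a sequence of chain boxes, each with a description of $\Delta$ on it, such that:

(i) $\Delta$ is zero outside these boxes;

(ii) each description has size at least 1 and at most $3\cdot2^dW$;

(iii) the sizes sum to at most $3(2q)^dW$.

**Proof**
*Blocks.* Concatenate the documents and cut the result into $W$ *blocks* of $k$ positions, the last one possibly shorter. The *window* of a block consists of the block and the next $(d-1)k$ positions. If an occurrence $(i_1,\dots,i_d)$ begins in a block, then all the $i_j$ lie in its window. Call a document *inner* if it lies in one block, and *crossing* otherwise. A block meets at most two crossing documents.

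The *record* of a block $b$ at a point $x\in[1,\nu]^d$ has two parts:

- the total weight of the inner documents of $b$ that $x$ matches;
- the set of crossing documents in which $x$ has an occurrence beginning in $b$.

The record is *null* if it equals $(0,\emptyset)$.

For each $p$ in the window of $b$ and each segment $[u,v]$ of $A(p)$, call $u-\frac12$ and $v+\frac12$ *cuts* of $b$. A block has at most $q$ cuts. They divide an interval $I$ into subintervals, called its *$b$-pieces*, and we write $t_b(I)$ for their number.

On a product of $b$-pieces, each condition $x_j\in A(p)$ with $p$ in the window has a constant truth value. Hence the record of $b$ is constant there. If this record is not null, each side of the product meets one of the segments, and therefore lies in it. In that case the product is a chain box.

*Cells.* Define the *load* of $I_1\times\dots\times I_j$ to be

$$\Lambda=\sum_b\ \prod_{i\le j}t_b(I_i).$$

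The empty product, with $j=0$, has load $W$. We claim that $[1,\nu]$ can be split into at most $q$ intervals $I$ such that each $I_1\times\dots\times I_j\times I$ has load at most $2\Lambda$.

Give each cut of $b$ the weight $\prod_{i\le j}t_b(I_i)$, adding the weights of coinciding cuts. The total weight is at most $q\Lambda$. Scan the cuts in increasing order. Whenever the accumulated weight exceeds $\Lambda$, end the current interval at that cut and reset the accumulated weight to zero. This happens fewer than $q$ times. The cuts strictly inside a resulting interval $I$ weigh at most $\Lambda$. Since $t_b(I)$ is one more than the number of cuts of $b$ strictly inside $I$, the claim follows.

Apply the claim recursively for $j=0,\dots,d-1$, and call the resulting products of $j$ intervals *$j$-cells*. There are at most $q^j$ of them, each of load at most $2^jW$. The $d$-cells partition $[1,\nu]^d$.

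*Descriptions.* Fix a $d$-cell. For every $b$, list the products of $b$-pieces of its sides on which the record of $b$ is not null. This gives at most $2^dW$ chain boxes in total, and $\Delta$ is zero on the rest of the cell. Group the products by their $d$-tuples of chains. For each group, output the intersection $C$ of the cell with the product of these chains.

Each product in the group contributes a box, weighted by the first part of its record. For each crossing document in its record, it also contributes the orthant of $C$ with the same top corner. The orthants belonging to one document form a staircase, which gets the weight of that document.

The boxes account exactly for the inner documents. If $x\in C$ matches a crossing document $s$, then $x$ lies in a product of the group whose record contains $s$. So $x$ lies in the staircase of $s$. Conversely, decreasing a coordinate within a chain shortens a word, which preserves every occurrence. Thus every point of that staircase matches $s$. We have therefore described $\Delta$ on $C$. Each product contributes at most 3 to the size, so (i)–(iii) hold.

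*Computation.* Visit the cells depth first. One application of the claim takes $O(qW\log n)$ time.

At a $(d-1)$-cell, consider each block $b$ and each product of $b$-pieces of the $d-1$ sides. There are $O(W)$ such pairs. Choose $(x_1,\dots,x_{d-1})$ in the product. Let $Q_1$ be the block. Let $Q_{j+1}$ consist of the positions $p$ for which some $p'\in Q_j$ in the same document satisfies $x_j\in A(p')$ and $0<p-p'\le k$. Scanning the window $d-1$ times gives $Q_d$ in $O(q)$ time.

A document has an occurrence of $(x_1,\dots,x_d)$ beginning in $b$ exactly when $x_d\in A(p)$ for one of its positions $p\in Q_d$. Sweep over the segment ends of these sets $A(p)$, keeping one counter per document. This gives the record on every $b$-piece of the last coordinate in $O(q\log n)$ time. Then intersect these pieces with the at most $q$ intervals of the last partition.

Thus all $d$-cells extending one $(d-1)$-cell are processed, including the grouping by sorting, in $O(qW\log n)$ time and $O(qW)=O(n\log n)$ space. Summing over the cells proves the lemma. ■

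In the plane, descriptions are maximized by a standard sweep.

**Lemma 3.2**
A function on a rectangle, given by a description of size $N$, can be maximized in $O(N\log n)$ time and $O(N)$ space.

**Proof**
After sorting, a planar staircase with $t$ orthants splits into at most $t$ disjoint rectangles. We are left with at most $N$ weighted rectangles. Sweep one coordinate, and maintain the function along the other in a segment tree that supports range addition and range maximum, as in Reference 13. ■

The next lemma reduces a chain box to few planar problems. Its bound in terms of $k$ uses the fact that long words of a pattern must overlap in the text.

**Lemma 3.3**
Given a description of $\Delta$ of size $N$ on a chain box $C$, we can maximize $\Delta$ on $C$ in $O(\min\{h,k\}^{d-2}N\log n)$ time and $O(n)$ space.

**Proof**
For $d=2$ this is Lemma 3.2, so let $d\ge3$. By Lemma 2.1, it suffices to try at most $h+1$ values in each of the first $d-2$ coordinates. Each choice leaves a planar problem, which gives the bound in terms of $h$.

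For the bound in terms of $k$, let $K=(d-1)k$, and let $v_j$ be the longest word on the $j$th side of $C$. Represent a point of $C$ by the lengths $(\ell_1,\dots,\ell_d)$ of its words. Write $v^{(i)}$ for $v$ without its first $i$ letters; this is empty if $i\ge|v|$. For $j\ne a$, define

$$E_{a,j}=[0,K]\ \cup\ \{|v_j|\}\ \cup\ \big\{K+\mathrm{lcp}\big(v_j^{(K)},v_a^{(K+\delta)}\big):-K\le\delta\le K\big\}.$$

These sets have size $O(k)$ and are computed in $O(k)$ time.

Among the maximizers in $C$, take one with the largest $\sum_j\ell_j$, and let $\ell_a$ be its largest length. We claim that every $j\ne a$ satisfies

$$\ell_j\in E_{a,j}\quad\text{or}\quad \ell_a-\ell_j\in[0,K].\tag{1}$$

Suppose that (1) fails for $j$. Then $K<\ell_j<\min\{|v_j|,\ell_a-K\}$. Take any occurrence $(i_1,\dots,i_d)$ of the pattern, and put $\delta=i_j-i_a\in[-K,K]$. The text positions $i_j+K,\dots,i_j+\ell_j$ lie inside the occurrence of the $a$th word, so they spell a prefix of $v_a^{(K+\delta)}$. The first $\ell_j-K$ of them also spell a prefix of $v_j^{(K)}$.

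The lcp of these two strings is therefore at least $\ell_j-K$. It is strictly larger, because $\ell_j\notin E_{a,j}$. Hence the prefix of $v_j$ of length $\ell_j+1$ occurs at $i_j$. So increasing $\ell_j$ by one destroys no occurrence. It also creates none, and it keeps the point in $C$. This contradicts the choice of the maximizer and proves (1).

Now try every $a$, and fix one index $a'\ne a$. For each of the other $d-2$ indices $j$, try the $O(k)$ rules allowed by (1): either $\ell_j$ is a given member of $E_{a,j}$, or $\ell_j=\ell_a-\gamma$ for a given $\gamma\in[0,K]$. A choice of rules maps $(\ell_a,\ell_{a'})$ to a full vector of lengths. Under this map the preimage of a box is a rectangle, and the preimage of an orthant of $C$ is an orthant of the preimage of $C$. Hence Lemma 3.2 solves each of the $O(k^{d-2})$ choices, and one of them contains a maximizer. ■

For the bound in terms of $\sqrt N$, we extend Chan's method of alternately simplifying and cutting[8] from boxes to staircases. The additional step replaces a sufficiently simple staircase by the complement of one box. This creates new boxes during the recursion, and we pay for them in advance.

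Let $B$ be a box or an orthant inside a box $D$. If the $j$th side of $B$ is $[u,v]$, then each of $u-\frac12$ and $v+\frac12$ that lies strictly inside the $j$th side of $D$ is a *face* of $B$ in coordinate $j$. A *ridge* is a pair of faces of $B$ in different coordinates. Ridges of different boxes and orthants are counted separately.

The procedure in Fig. 2 represents the function on $D$ as a description plus a sum $f_1(x_1)+\dots+f_d(x_d)$. Each $f_j$ is initially zero and is kept in a segment tree.

> **Procedure** *Depth*$(D)$
>
> 1. Clip all boxes and orthants to $D$, and discard the empty objects.
> 2. For each staircase, say of weight $c$:
>    - a) If one of its orthants has no face, replace the staircase by the box $D$ of weight $c$, and skip (b) and (c).
>    - b) For each $j$, keep only the largest of its orthants whose only face is in coordinate $j$.
>    - c) If none of its orthants has a ridge, the staircase equals $D\setminus B$ for a box $B$. Replace it by $D$ of weight $c$ and $B$ of weight $-c$.
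> 3. Add every box without a ridge to a suitable $f_j$, and delete it from the description.
> 4. If the description is empty, maximize each $f_j$ on the $j$th side of $D$. Otherwise split $D$ into at most $2^d$ boxes, as in the proof of Lemma 3.4, and recurse on each.
> 5. Undo the additions of Step 3, and return the best point with its value.

Fig. 2 The Procedure *Depth*

**Lemma 3.4**
Let $d\ge3$. A function on a box, given by a description of size $N$, can be maximized in $O((N\log n)^{d/2}\log n)$ time and $O(N\log n)$ space.

**Proof**
In Step 2c the staircase is a union of sets $\{x_j\le\theta_j\}$. Its complement in $D$ is therefore a box with at most one face per coordinate. In Step 3, the indicator of a box without a ridge depends on at most one coordinate. Thus Steps 1–3 preserve the function on $D$, and the procedure is correct.

After Step 3, let $\alpha$ be the number of ridges of orthants and $\beta$ the number of ridges of boxes. At most $\alpha$ staircases remain, and each has at most $d$ orthants without a ridge. So the description has size at most $(d+1)\alpha+\beta$.

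Give each ridge of an orthant the *charge* $\omega=2d^2L$, and each ridge of a box the charge 1. Let $\Phi=\omega\alpha+\beta$ be the total charge. In the first call, $\Phi=O(NL)$.

We split $D$ in rounds $j=1,\dots,d$. In round $j$, consider in each current part the ridges that have a face in coordinate $j$. If there are any, cut the part at a median of these faces, weighted by the current charges. Each half keeps at most half of their charge, since faces on the cut disappear. Then temporarily double the charges of those that survive.

Clipping creates no faces, so the total charge in each part never exceeds $\Phi$. After round $d$, every surviving ridge has been doubled twice. In terms of the original charges, each final part therefore has charge at most $\Phi/4$.

In the recursive call on a part, only Step 2c creates ridges. It creates at most $\binom d2$ box ridges for each of at most $\alpha\le\Phi/\omega$ staircases. Hence the new total charge satisfies

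$$\Phi'\le\frac\Phi4+\binom d2\frac\Phi\omega\le\Big(1+\frac1L\Big)\frac\Phi4\le\frac\Phi2 .$$

The recursion thus has depth $O(L)$. Since $(1+1/L)^{O(L)}=O(1)$, every call at depth $t$ has $\Phi=O(4^{-t}NL)$. A call that splits has $\Phi\ge1$, so its depth satisfies $4^t=O(NL)$.

All faces and cuts lie at faces of the input. Hence the segment trees have size $O(N)$, and each operation on them takes $O(\log n)$ time. Splitting a box and doing the nonrecursive work on its parts takes $O(\Phi\log n)$ time. As $d\ge3$, the total time is

$$\sum_{t:\ 4^t=O(NL)}2^{dt}\cdot O(4^{-t}NL\log n)=O\big((NL)^{d/2}\log n\big).$$

The descriptions and the additions stored along one branch have total size $O(\sum_t4^{-t}NL)=O(NL)$. ■

Combining these lemmas gives the main result.

**Theorem 3.1**
Fix $d\ge2$. Let $(S,\xi)$ be a labeled sample of total length $n$ whose suffix tree has height $h$, and let $1\le k\le n$. The algorithm *Best_Pattern* finds a $(d,k)$-pattern of maximum agreement in worst-case time

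$$O\Big(k^{d-1}\,\min\{h,k,\sqrt{n/k}\}^{\,d-2}\ n\log^{2d}n\Big)$$

and space $O(n\log n)$. For $d=2$ the time is $O(kn\log^3n)$.

**Proof**
Correctness follows from Lemma 3.1(i) and Lemmas 3.3 and 3.4. The descriptions have total size $O(q^dW)=O(k^{d-1}n\log^dn)$, and generating them takes $O(\log n)$ times this bound.

Lemma 3.3 spends $O(\min\{h,k\}^{d-2}\log n)$ time per unit of size. Each description has size $O(n/k)$, so Lemma 3.4 spends $O((n/k)^{(d-2)/2}\log^{d/2+1}n)$ time per unit. The time bounds follow, since $3d/2+1\le2d$. The working space is reused from one box to the next. ■

**Corollary 3.1**
MAXIMUM AGREEMENT BY $d$ WORDS is solvable in time $\tilde O(\min\{k^{2d-3}n,(kn)^{d/2}\})$. For $m$ documents of length at most $\ell$ and unbounded proximity, it is solvable in time $\tilde O(\ell^dm^{d/2})$.

**Proof**
Use the second and third terms of the minimum in Theorem 3.1. For the last statement, use $k\le\ell$ and $n\le m\ell$. ■

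## §4 Hardness of Improving the Dependence on Proximity and Height

Fix $d\ge2$ and reals $\kappa,\eta\in(0,1]$. An instance has *type $(\kappa,\eta)$ and size $n$* if its total length is at most $n$, its proximity is at most $n^\kappa$, and its suffix tree has height at most $n^\eta$. The three bounds $k^{d-1}h^{d-2}n$, $k^{2d-3}n$ and $(kn)^{d/2}$ are monotone in their parameters. So Theorem 3.1 solves such an instance in time $\tilde O(n^\tau)$, where

$$\tau=1+(d-1)\kappa+(d-2)\min\{\eta,\ \kappa,\ (1-\kappa)/2\}.$$

We use two hypotheses. The *combinatorial clique hypothesis*[1] says that there is no $\varepsilon>0$ such that, for all large fixed $t$, a combinatorial algorithm detects $t$-cliques in $V$-vertex graphs in time $O(V^{(1-\varepsilon)t})$. The *Strong Exponential Time Hypothesis*[14] (SETH) implies that there is no $\varepsilon>0$ such that satisfiability of CNF formulas $\varphi$ with $t$ variables is decidable in time $2^{(1-\varepsilon)t}|\varphi|^{O(1)}$.

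Both theorems below hold over an alphabet of eleven letters.

**Theorem 4.1**
Suppose that instances of type $(\kappa,\eta)$ can be solved in time $O(n^{\tau-\varepsilon})$ for some $\varepsilon>0$. Then, for some $\varepsilon'>0$ and all large fixed $t$, a $t$-clique can be detected in time $O(V^{(1-\varepsilon')t})$. The reduction is combinatorial.

**Theorem 4.2**
Let $r=\lceil\sqrt{2d}\,\rceil-1$ and

$$\tau'=1+(d-1)\kappa+\max\{0,d-2r-1\}\cdot\min\{\eta,\ \kappa,\ (1-\kappa)/r\}.$$

Under SETH, no algorithm solves the instances of type $(\kappa,\eta)$ in time $O(n^{\tau'-\varepsilon})$ for any $\varepsilon>0$.

The two proofs share an encoding in which each word carries three numbers: the name of a tag that it contains, and the distances by which it extends to the left and to the right of that tag.

For positive integers $Z,X,Y$, a *configuration* is a triple

$$(z,x,y)\in[0,Z-1]\times[0,X-1]^d\times[0,Y-1]^{2d}.$$

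A *term* is a set of configurations $\{z\}\times\mathcal X_1\times\dots\times\mathcal X_d\times\{y:y\le\theta\}$, where $\mathcal X_j\subseteq[0,X-1]$ and $\theta\in[0,Y-1]^{2d}$. It is *full* if it restricts only $z$.

**Lemma 4.1**
Let $U_1,\dots,U_M$ be unions of one or more terms, with $T$ terms in total. Let $F=\sum_i\sigma_i\mathbf 1_{U_i}$ with $\sigma_i=\pm1$. Put $T'=T+(M+1)Z$ and $\ell=\log_2(2T'XY)$. There is an instance over eleven letters with

$$k=O(X(Y+\ell)),\qquad h=O(Y+\ell),\qquad\text{total length }O(T'k),$$

in which every optimal pattern spells out a configuration maximizing $F$. It can be constructed in time $O(T'k)$.

**Proof**
*Construction.* The string $\mathrm{tag}(z,j,u)$ is a fixed-length binary code of $(z,j,u)$ enclosed in brackets. We call $j$ its *index*. A *separator* is the letter $\#$ followed by a fixed-length binary numeral, of at least $d$ digits, written in two further letters. No numeral is used twice in the sample. Length $O(\ell)$ suffices for both tags and separators.

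The *paragraph* of a term lists the *entries*

$$\mathtt a^{\theta_{2j-1}}\ \mathrm{tag}(z,j,u)\ \mathtt a^{\theta_{2j}}\qquad(1\le j\le d,\ u\in\mathcal X_j)$$

in order of $j$, with a separator before, between and after them. Let $k$ be the greatest length of a paragraph, including the modified paragraphs below. A document is a sequence of paragraphs, joined by runs of separators of length at least $dk$ and $O(k)$.

For each $U_i$, form a document of weight $\sigma_i$ from the paragraphs of its terms. Add the following *guards*, each in $M+1$ versions that differ only in their numerals.

- The positive guard $G$ consists of the paragraphs of the $Z$ full terms.
- The positive guard $G'$ is like $G$, but its separators use three new letters.
- For each $j$, the negative guard $G_j$ is like $G$, but every entry $\mathtt a^{Y-1}[w]\mathtt a^{Y-1}$ of index $j$ is replaced by the two entries $\mathtt a^{Y-1}[w$ and $w]\mathtt a^{Y-1}$, with a separator between them.

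This uses eleven letters, and the bounds on $k$ and on the length are immediate. The documents are distinct. Every subword longer than $2Y+O(\ell)$ contains a whole separator and so occurs only once. Hence $h=O(Y+\ell)$.

*Correctness.* A pattern without separator letters matches a document if and only if its words occur at increasing positions of one paragraph. The condition is sufficient because a paragraph has length at most $k$. For necessity, the nonempty words lie in entries and start within distance $(d-1)k$ of each other, so they lie in one paragraph. Leading and trailing empty words can be moved into its outer separators.

Let $\pi(z,x,y)$ be the pattern whose $j$th word is $\mathtt a^{y_{2j-1}}\mathrm{tag}(z,j,x_j)\mathtt a^{y_{2j}}$. It classifies all guards correctly. It matches the document of $U_i$ exactly when $(z,x,y)\in U_i$. Thus it makes at most $M$ errors, and its value is $2(M+1)+F(z,x,y)$. It remains to show that every optimal pattern has this form.

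A pattern containing a separator letter misses all $M+1$ versions of $G$ or of $G'$. A pattern without such letters treats all versions of a guard alike. So an optimal pattern has no separator letter, matches $G$, and matches no $G_j$. Fix an occurrence of it in a paragraph of $G$.

Suppose that no word contains a whole tag of index $j$. In an entry of index $j$, a word that starts at or before the opening bracket then ends before the closing bracket. Move these words to the first of the two replacing entries. Move the words that start later in the entry to the second. The order of the starting positions is preserved, so the pattern matches $G_j$, a contradiction.

Hence a tag of each of the $d$ indices appears in some word. A word lies within one entry and contains at most one tag. By the order of the entries, the $j$th word contains a tag of index $j$, and all these tags have the same $z$. So the pattern is some $\pi(z,x,y)$. ■

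The first reduction stores vertices as digits of coordinates, following the reductions from cliques to box problems by Chan[7] and by Backurs, Dikkala and Tzamos.[5]

**Proof of Theorem 4.1**
Since $\tau>1$, we may decrease $\varepsilon$ so that $\tau-\varepsilon>1$. Let $\lambda=\min\{\eta,\kappa,(1-\kappa)/2\}$ and $g=\lceil(t+3d+1)/\tau\rceil$. Put

$$Z=V^{\lfloor(1-\kappa-2\lambda)g\rfloor},\qquad X=V^{\lfloor(\kappa-\lambda)g\rfloor},\qquad Y=V^{\lfloor\lambda g\rfloor}.$$

Written in base $V$, a configuration has at least $\tau g-(3d+1)\ge t$ digits. Select $t$ digit places and read their contents as vertices. Let $F$ be minus the number of pairs of selected places that hold equal or nonadjacent vertices. Then $\max F=0$ if and only if the graph has a $t$-clique.

For fixed $z$, the function $-F$ is a sum of $O(V^2)$ indicators, each saying that two given places hold two given vertices. A nonzero indicator of this kind restricts each $x_j$ to a set, and restricts at most two of the $y_i$. It is therefore a sum of at most $Y^2$ indicators in which these $y_i$ have fixed values. By the identity

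$$\mathbf 1_{y_i=v}=\mathbf 1_{y_i\le v}-\mathbf 1_{y_i\le v-1},$$

each of the latter is a signed sum of at most four terms. So for each $z$, the function $F$ is a signed sum of at most $R=O(V^2Y^2)$ terms.

Terms with different $z$ are disjoint. We may therefore unite the $i$th positive terms of all $z$ into one set, and likewise the $i$th negative terms. This gives $M\le2R$ and $T\le ZR$. Lemma 4.1 yields an instance of total length

$$O(V^2ZXY^3\log V)=O(V^{g+2}\log V),$$

with $k=O(V^{\kappa g}\log V)$ and $h=O(V^{\eta g}\log V)$. For large $V$, it has type $(\kappa,\eta)$ and size $n=V^{g+c}$, where $c=\lceil3/\min\{\kappa,\eta\}\rceil$.

We solve this instance and test the resulting configuration for a clique. The exponent of $V$ in the running time is

$$(g+c)(\tau-\varepsilon)=(1-\varepsilon/\tau)\,t+O(1),$$

where the last term is bounded independently of $t$. So $\varepsilon'=\varepsilon/(2\tau)$ works for all large $t$. ■

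The second reduction splits the variables into groups, as in Williams' reduction from satisfiability.[21] Terms are monotone in $y$, while clauses are not. We overcome this by confining groups of coordinates to antichains. This extends the familiar device of pairing a coordinate with its negative, used for example in Reference 9.

**Proof of Theorem 4.2**
Again assume $\tau'-\varepsilon>1$. Let $\lambda=\min\{\eta,\kappa,(1-\kappa)/r\}$ if $d>2r+1$, and $\lambda=0$ otherwise. Let $\varphi$ be a CNF formula with $t$ variables and no empty clause. Put $g=\lceil(t+3d+1)/\tau'\rceil$ and

$$Z=2^{\lfloor(1-\kappa-r\lambda)g\rfloor},\quad X=2^{\lfloor(\kappa-\lambda)g\rfloor},\quad B=2^{\lfloor\lambda g\rfloor},\quad Y=rB+1.$$

Since $r+1\le2d\le(r+1)^2$, we can split the coordinates of $y$ into $r+1$ nonempty groups of size at most $r+1$. In each group, call all coordinates but one *free*. A vector on a group is *valid* if its free entries lie in $[0,B-1]$ and all its entries sum to $rB$. Each choice of the free entries extends to exactly one valid vector. So a group has at most $B^r$ valid vectors, and they are pairwise incomparable.

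The numbers $z,x_1,\dots,x_d$ and the $2d-r-1$ free entries together have at least $\tau'g-(3d+1)\ge t$ bits. Assign a different bit to each variable of $\varphi$.

For each group $I$, introduce two sets:

- a positive set, of the configurations with $y_I\le v$ for some valid $v$;
- a negative set, of those with $y_I\le v-e_i$ for some valid $v$ and some unit vector $e_i$ with $i\in I$.

A configuration lies in the first set and outside the second exactly when $y_I$ is valid.

For each clause, introduce a positive set that contains the following terms for each of its literals.

- If the variable is a bit of $z$, take the full terms of the values $z$ that satisfy the literal.
- If it is a bit of $x_j$, take for every $z$ the term that restricts $x_j$ to the satisfying values.
- If it is a bit of a free entry in group $I$, take for every $z$ and every satisfying valid vector $v$ the term $y_I\le v$.

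If $y_I$ and $v$ are both valid, then $y_I\le v$ means $y_I=v$. Hence a configuration whose groups are all valid lies in the set of a clause exactly when it satisfies that clause. Therefore $\max F$ equals the number of positive sets if and only if $\varphi$ is satisfiable.

Here $M=O(|\varphi|)$ and $T=O(|\varphi|ZB^r)$. Moreover $ZXB^{r+1}\le2^g$, $XB\le2^{\kappa g}$ and $B\le2^{\eta g}$. So Lemma 4.1 gives an instance of type $(\kappa,\eta)$ and size $n=2^g|\varphi|^{O(1)}$. Solving it in time $O(n^{\tau'-\varepsilon})$ would decide $\varphi$ in time $2^{(1-\varepsilon/\tau')t}|\varphi|^{O(1)}$, contrary to SETH. ■

For $d=2$ we have $\tau'=\tau$, so under SETH Theorem 3.1 is optimal among all algorithms, up to subpolynomial factors. For general $d$ we obtain the following.

**Corollary 4.1**
Consider worst-case running times $\tilde O(k^an)$ and $\tilde O(k^{d-1}h^bn)$ with $a,b\ge0$. Theorem 3.1 achieves $a=2d-3$ and $b=d-2$.

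(i) Under the combinatorial clique hypothesis, no combinatorial algorithm achieves a smaller $a$ or a smaller $b$.

(ii) Under SETH, every algorithm has $a\ge2d-2\lceil\sqrt{2d}\,\rceil$ and $b\ge d+1-2\lceil\sqrt{2d}\,\rceil$, respectively.

**Proof**
Take $\kappa=\eta=1/3$ in Theorem 4.1, and $\kappa=\eta=1/(r+1)$ in Theorem 4.2. ■

## §5 Agnostic PAC-Learning

An agnostic learner[16] receives labeled examples from an arbitrary distribution. With probability $1-\delta$, it must return a hypothesis whose error is within $\varepsilon$ of the best in the class. Since the distribution is arbitrary, the relevant running time is the worst-case one.

On $m$ strings of length at most $\ell$, where $\ell\ge2$, the $(d,k)$-patterns induce at most $(m\ell^2+1)^d+1$ classifications. Their VC-dimension is therefore $O(\log\ell)$. By the standard uniform convergence bound,[3] it suffices to maximize the agreement on $m=O((\log\ell+\log(1/\delta))/\varepsilon^2)$ examples. Our algorithm does not require the documents to be distinct, and empty examples can be dropped because no pattern matches them. Corollary 3.1 thus gives the following.

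**Corollary 5.1**
For fixed $d\ge2$ and any $1\le k\le\ell$, the $(d,k)$-patterns are agnostically PAC-learnable on strings of length at most $\ell$ in time $\tilde O(\min\{k^{2d-3}\ell m,\ (k\ell m)^{d/2}\})$, with $m$ as above.

## §6 Conclusion

Up to logarithmic factors, we reduced the factor $h^d$ in the cost of finding an optimal word-association pattern to $\min\{h,k,\sqrt{n/k}\}^{d-2}$, using nearly linear space. The resulting exponent is conditionally optimal for combinatorial algorithms throughout the parameter range.

For $d\ge3$ and unrestricted algorithms, a gap remains between Theorems 3.1 and 4.2. Algebraic methods have recently beaten exhaustive search for weighted cliques[2] and for hypercliques,[10] and they may narrow this gap from above.
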